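# Controlling the Whole Posterior Spectrum of a Gaussian Random Field on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exploration on a graph is commonly scored by a function of the eigenvalues of a posterior covariance matrix, and each such function has been given its own selection rule. We show that on Gaussian random fields all the eigenvalues can be controlled together. Given any spectrum that some set of $k$ queries attains, a deterministic polynomial-time algorithm finds at most $k$ queries that match it, up to a universal constant factor in the value and in the index of each eigenvalue. This holds on every weighted graph and at every noise level. It gives constant-factor approximations for every unitarily invariant norm and, on polynomially conditioned instances, for nonconvex criteria such as the effective dimension. We prove NP-hardness results for removing either factor.

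We also determine the cost of exploring before a criterion has been chosen. One set of $(1+\epsilon)k$ queries is within $O(\log k)$ of the best $k$ queries for all of these norms at once. The logarithm is optimal, and with only $k$ queries the loss can be polynomial in $k$.

## 1 INTRODUCTION

Many learning tasks begin with a large collection of unlabeled instances and a graph of their similarities. Labels are expensive, so an algorithm must decide which few nodes are most informative about the rest. This decision is the whole task in active learning, and it supplies the exploration term in active search.

Under a Gaussian random field (GRF) prior, the uncertainty left by a set of queries is a covariance matrix. Ma et al. (2015, Section 4.1) proposed to compare exploration rules through monotone functions $h$ of its eigenvalues. Information gain corresponds to the sum of their logarithms, V-optimality to their sum, and E-optimality to their maximum. They related their own Σ-optimality rule to the last of these by a first-order approximation. They also argued that the weight a criterion puts on large eigenvalues influences whether it explores the core of a graph or its periphery.

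This view raises two questions. For which functions $h$ can a nearly optimal query set be computed? And how much is lost by exploring without knowing which $h$ will matter? The usual analysis by submodularity answers neither. It fails already for the largest eigenvalue. Where it does apply, it approximates the *decrease* in uncertainty, which says little about the uncertainty that remains.

We answer both questions by treating the spectrum itself as the object to be approximated. Theorem 1 matches any attainable spectrum within the given budget, and Corollary 2 deduces guarantees for individual criteria. Theorem 3 gives a single query set that competes with every design in every part of the spectrum, at a logarithmic loss which Proposition 4 shows to be unavoidable.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the algorithm and its guarantees, and Section 5 gives examples that limit what can be improved. The proofs for Section 4 are in the appendices.

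## 2 RELATED WORK

Zhu et al. (2003) introduced GRFs for semi-supervised learning. Ji and Han (2012) selected queries by V-optimality, and Ma et al. (2013) proved submodularity of the risk reduction for V- and Σ-optimality. Mahalanabis and Štefankovič (2012) showed that the posterior trace is supermodular and NP-hard to minimize, and they reach a target trace with a logarithmically larger budget.[1] Fornace and Lindsey (2024) analyze greedy selection for the same objective as a Nyström approximation. Chamon and Ribeiro (2017) give greedy bounds for A- and E-optimality that depend on the signal-to-noise ratio.

Without noise, E-optimality means maximizing the smallest eigenvalue of a grounded Laplacian. This problem also arises in graph sampling (Gadde and Ortega, 2015) and in pinning control. Zhou et al. (2021) prove that it is NP-hard and not submodular, and give heuristics. John et al. (2026) approximate a cut-based counterpart. Allen-Zhu et al. (2021) handle many design criteria, but need a budget larger than the dimension, which here is the number of nodes. We know of no published guarantee for the whole posterior spectrum, or for general unitarily invariant norms, in our setting.

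The closest results in form concern metric clustering. Chakrabarty and Swamy (2019) approximate every monotone symmetric norm of the vector of assignment distances, and we borrow their enumeration of rounded cost vectors. Kumar and Kleinberg (2006) study solutions that serve many objectives at once. In clustering each coordinate is the cost of one client, whereas a posterior eigenvalue belongs to no particular node.

Several of our tools are adapted from other work. The selection of disjoint neighborhoods follows Hochbaum and Shmoys (1985) and Plesník (1987). The use of capacities to locate slow modes comes from metastability theory (Bovier et al., 2002). Diagonally dominant subsets are used as in Kyng et al. (2016). Our rounding lemma is a variant of the barrier method of Batson et al. (2012), which Kolla et al. (2010) combined with a convex relaxation for adding edges to a graph.

[1] They also state the greedy ratio $e/(e-1)$ for the trace itself, but the standard argument they invoke bounds its decrease. The ratio for the trace is unbounded: with two large, tightly connected clusters joined through one middle node and $k=2$, greedy selection takes the middle node first.

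## 3 PROBLEM SETUP

### 3.1 POSTERIOR SPECTRA AND CRITERIA

Let $\mathcal L$ be the Laplacian of a graph with $n$ nodes and nonnegative weights. As in Ma et al. (2015), the prior covariance is $(\mathcal L+\omega_0I)^{-1}$ with $\omega_0>0$, and observations have Gaussian noise of variance $\sigma^2$. A *design* is a set $S$ of queried nodes. Its posterior covariance is
$$C_S=\Big(\mathcal L+\omega_0I+\sigma^{-2}\sum_{v\in S}e_ve_v^\top\Big)^{-1},$$
understood as a limit if $\sigma=0$. Let $\lambda(S)$ be its vector of eigenvalues, $\lambda_1(S)\ge\dots\ge\lambda_n(S)$.

For nonincreasing nonnegative vectors and an integer $b\geq 1$, write
$$\lambda\preceq_{a,b}\tau\quad\text{if}\quad\lambda_i\le a\,\tau_{\lceil i/b\rceil}\ \text{ for all } i .$$
A norm $h$ is *symmetric* if it is invariant under permutations and sign changes. The functions $h(\lambda(S))$ are then exactly the unitarily invariant norms of $C_S$. By the triangle inequality,
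$$\lambda\preceq_{a,b}\tau\ \Longrightarrow\ h(\lambda)\le ab\,h(\tau).\tag{1}$$

More generally, call $h\ge0$ *$\Delta$-doubling* if $\lambda\preceq_{2,2}\tau$ implies $h(\lambda)\le\Delta h(\tau)$. For every $\Gamma>0$, the residual information $\sum_i\log(1+\Gamma\lambda_i)$ is 4-doubling, and $\max\{i:i-1\le\Gamma\lambda_i\}$ is 2-doubling. The latter is the effective dimension in the regret bounds of Valko et al. (2014) and Ma et al. (2015), evaluated at the posterior.

### 3.2 NETWORKS

We work in a slightly larger model. A *network* consists of:

- a node set $V$ and a set $F\subseteq V$ of nodes that may be queried;
- a nonzero diagonal matrix $M\succeq0$ of masses;
- a positive definite matrix $Q$ with nonpositive off-diagonal entries and nonnegative row sums.

Put
$$\mathcal E(f)=f^\top Qf,\qquad\|f\|^2=f^\top Mf,\qquad H_S=\{f:f|_S=0\}.$$
Now $C_S$ is the inverse of the restriction of $Q$ to $V\setminus S$, padded with zeros, and $\lambda(S)$ is the spectrum of $M^{1/2}C_SM^{1/2}$. Designs are subsets of $F$. *Grounding* a set means deleting its rows and columns.

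The noiseless GRF has $Q=\mathcal L+\omega_0I$, $M=I$ and $F=V$. For $\sigma>0$, attach to every node a massless pendant node by an edge of weight $\sigma^{-2}$, and let $F$ be the set of pendant nodes. This reproduces the nonzero eigenvalues of Section 3.1.

Let $N_S(t)=\#\{i:\lambda_i(S)>t\}$ for $t>0$. By the Courant–Fischer theorem, $N_S(t)$ is the least codimension in $H_S$ of a subspace on which $\|f\|^2\le t\mathcal E(f)$. It is also the number of negative eigenvalues of $Q-M/t$ on $H_S$. Hence
$$N_{S\cup X}(t)\le N_S(t)\le N_{S\cup X}(t)+|X|.\tag{2}$$

Every nonzero eigenvalue of every design lies between $\lambda_-=\min\{M_{vv}:M_{vv}>0\}/\operatorname{tr}Q$ and $\lambda_+=\operatorname{tr}(MQ^{-1})$. We write $\kappa=\lambda_+/\lambda_-$. All inputs are rational, and running times refer to their bit length.

A *profile* is a nonincreasing, right-continuous step function $\nu:(0,\infty)\to\{0,1,\dots,\infty\}$ with finitely many jumps, equal to $\infty$ near zero and to $0$ for large $t$. A target $\tau_1\ge\dots\ge\tau_n>0$ has the profile $\nu(t)=\#\{i:\tau_i>t\}$ for $t\ge\tau_n$, with $\nu(t)=\infty$ for $t<\tau_n$.

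## 4 METHOD

Let $z(t)=k-N_\emptyset(t)$. This is the budget left after reserving one query for each prior eigenvalue above $t$. Let $\Lambda=1.2\cdot10^7$.

---
**Algorithm 1** Spectrum matching

**input** a network, a budget $k$, a profile $\nu$

1. $\theta^*\leftarrow$ the least integer power of $\Lambda$ with $z(\theta^*)\ge\nu(\theta^*)$
2. $r\leftarrow\min\{z(\Lambda\theta^*),\ \nu(\theta^*/\Lambda^2)\}$
3. $\theta\leftarrow\theta^*$ if $r=z(\Lambda\theta^*)$, and $\theta\leftarrow\theta^*/\Lambda^2$ otherwise
4. $W\leftarrow$ the anchor set at scale $\theta$; **if** $r=0$, **return** $W$
5. Ground $W$ and find $Y$ by completion, with budget $17r$ and profile $2\nu(t/10^5)$ // Lemma 13
6. Prune $W\cup Y$ at level $\Lambda\theta^*$ to a set $S$ of at most $k$ nodes // Lemma 8

**output** $S$

---

The first two stages use the quantity
$$m_t(v)=\min_{g(v)=1}\big\{t\mathcal E(g)+\|g\|^2\big\}=\frac{t}{G_t(v,v)},\qquad G_t=(Q+M/t)^{-1}.\tag{3}$$
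It measures the mass that moves together with $v$ at scale $t$. It is nondecreasing in $t$, while $w_t(v)=m_t(v)/t$ is nonincreasing.

**Anchors.** Put $T=300\theta$. Call $(v,t)$ an *anchor* if $v\in F$, $t/100$ is a jump of $\nu$, $t\le T/3$, and
$$m_t(v)\ge\tfrac{15}{16}\,m_T(v).\tag{4}$$
Let $\chi_v$ be the minimizer for $m_T(v)$, and call $Z_v=\{\chi_v>3/4\}$ the *basin* of $v$. Scan the anchors in increasing order of $t$. Add $v$ to $W$ whenever its basin is disjoint from the basins already chosen.

**Completion.** Replace an exact observation at $v$ by a noisy one of precision $w_s(v)$, for a suitable scale $s$. Solve one convex program that constrains all scales $t\ge s$. Round its solution by a weighted V-optimal greedy rule.

**Pruning.** Repeatedly discard queries whose neighborhoods are well determined by the queries that remain.

### 4.1 DISCUSSIONS

A query can be valuable in two ways. It may be the only query in a nearly isolated cluster, so that removing it creates a very large eigenvalue. Or it may be one of many queries that share a region, so that removing a fraction of them costs a constant factor.

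Convex relaxation loses a constant factor in the budget, which is acceptable only for the second kind. Condition (4) detects the first kind, since the mass attached to $v$ stops growing once it fills a cluster. Scanning by increasing $t$ picks a representative of each cluster that is nearly as good as any other at all finer scales simultaneously.

Lines 1–3 choose a number $r$ with three properties:

- The anchors replace all but $O(r)$ nodes of the unknown design.
- There is room to prune $O(r)$ nodes.
- The target already allows $r$ eigenvalues near the level at which pruning creates new ones.

### 4.2 APPROXIMATION ANALYSIS

The following results hold for all networks, and hence for every graph, every $\omega_0>0$ and every $\sigma\ge0$. All algorithms are deterministic.

**Theorem 1.** *There is a universal integer $c$ with the following property. Let $\tau_1\ge\dots\ge\tau_n>0$, and suppose some design $O$ with $|O|\le k$ has $\lambda_i(O)\le\tau_i$ for all $i$. Then Algorithm 1 returns in polynomial time a design $S$ with*
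$$|S|\le k,\qquad\lambda_i(S)\le c\,\tau_{\lceil i/c\rceil}\quad\text{for all } i.$$

The target does not need to be known in advance.

**Corollary 2.**

*(a) For every symmetric norm $h$, given by an oracle accurate within a factor 2, the minimum of $h(\lambda(S))$ over $|S|\le k$ can be approximated within a universal constant in polynomial time.*

*(b) In time polynomial in the input length and $\kappa$, one can list designs of size at most $k$ such that every $O$ with $|O|\le k$ has a listed $S$ with $\lambda(S)\preceq_{2c,2c}\lambda(O)$. The list contains a $\Delta^{O(1)}$-approximation for every $\Delta$-doubling criterion.*

Part (a) covers all Schatten and Ky Fan norms with one constant. Applied to a weighted maximum of norms, it also meets any jointly attainable family of norm constraints up to that constant. In part (b), $\kappa$ is polynomial in $n$ for unweighted graphs with fixed $\omega_0$ and $\sigma$.

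A slightly larger budget removes the need for a criterion.

**Theorem 3.** *For each fixed $\epsilon\in(0,1]$ there is a constant $c_\epsilon$ such that one can find in polynomial time a design $S$ with $|S|\le\lceil(1+\epsilon)k\rceil$ and*
$$\lambda(S)\preceq_{c_\epsilon\log_2(2k),\ c_\epsilon}\lambda(O)\qquad\text{for every design } O \text{ with } |O|\le k .$$
*For $1\le B\le\log_2(2k)$, a design of size $O(Bk)$ achieves value factor $O(\log(2k)/B)$ and index factor $O(1)$.*

Concatenate these designs for $\epsilon=1$ and budgets $1,2,4,\dots$, skipping repetitions. By (1), this gives one query order whose first $8k$ nodes are within $O(\log 2k)$ of the best $k$ nodes, for every $k$ and every symmetric norm.

## 5 EXAMPLES AND LOWER BOUNDS

### 5.1 Exploring Without a Criterion

**Proposition 4.** *In the model of Section 3.1 with $\sigma=1$:*

*(a) For every square $k$, there is an instance on which each design of size at most $k$ is suboptimal by a factor of at least $k^{1/4}/2$, either for the largest eigenvalue or for the trace.*

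*(b) For $k=4\cdot16^m$ and $B\ge1$, there is an instance on which each design of size at most $Bk$ is, in some symmetric norm, at least $m/(9B)$ times the optimum for budget $k$.*

*Proof.* Both instances use cliques. We let the weights inside cliques tend to infinity and then let $\omega_0\to0$. Up to symmetry the number of designs is bounded, so bounds obtained in the limit hold for finite parameters with slightly smaller constants.

(a) Take a clique of $kp$ nodes and attach $k$ leaves to it by edges of weight $1/p$. Suppose $q\ge1$ clique nodes are queried. Let $y$ be the value on the clique. Write the values of queried leaves as $x_i$ and those of the other leaves as $\sqrt p\,u_i$. As $p\to\infty$, the posterior precision form tends to $qy^2+\sum x_i^2+\sum u_i^2$, and $\|f\|^2/p$ tends to $ky^2+\sum u_i^2$. So the nonzero limits of $\lambda(S)/p$ are $k/q$ and one copy of $1$ for each unqueried leaf. If $q=0$, the indicator of the clique shows that $\lambda_1(S)/p\to\infty$.

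Taking $q=k$ gives largest eigenvalue 1. Taking $q=\sqrt k$ and spending the rest on leaves gives trace $2\sqrt k$. Any design leaves at least $q$ leaves unqueried, so its two ratios are at least $k/q$ and $q/(2\sqrt k)$. Their product is $\sqrt k/2$.

(b) For $j=1,\dots,m$, let group $j$ consist of $8^j$ isolated cliques of $k16^{m-j}$ nodes each. After division by $k16^m$, a clique of group $j$ with $q$ queries contributes the single eigenvalue $16^{-j}/q$. Let $h_j$ be the sum of the $8^j$ largest eigenvalues.

Give each clique of group $i$ exactly $k2^{-|i-j|}/(4\cdot8^i)$ queries. This is an integer, and the total is at most $k$. The eigenvalues from groups $i<j$ sum to at most $4\cdot4^j/k$, and those from groups $i\ge j$ all equal $4\cdot2^{-j}/k$. So the optimum of $h_j$ is at most $8\cdot4^j/k$.

A design of size at most $Bk$ puts at most $Bk/m$ queries in some group $j$. By convexity of $1/q$, it has $h_j\ge16^{-j}\,64^j\,m/(Bk)=4^jm/(Bk)$. The limiting ratio is at least $m/(8B)$. □

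### 5.2 The Two Factors in Theorem 1

**Proposition 5.** *Under the hypothesis of Theorem 1, it is NP-hard to find a design with $|S|\le k$ and $\lambda(S)\preceq_{a,b}\tau$ in each of these cases: (i) $a<3/2$ is fixed and $b$ is arbitrary; (ii) $b=1$ and $a$ is any constant.*

Case (i) holds for noiseless GRFs. Our proof of (ii) uses the masses and the query restrictions of general networks.

*Proof.* (i) We use the reduction of Zhou et al. (2021). On a cubic graph, $\lambda_1(S)\le1/(3+\omega_0)$ if $S$ is a vertex cover, and $\lambda_1(S)\ge1/(2+\omega_0)$ otherwise. Take $\omega_0$ small and all $\tau_i=1/(3+\omega_0)$.

(ii) Take a Set Cover instance with elements $1,\dots,m$ and $p$ sets, where element $j$ lies in $p_j\ge1$ sets. Fix an integer $R>\max(a,2m)$ and put $u_j=R^{3j}$.

For each set $A$, build a star with a massless hub and $m$ leaves. Only hubs may be queried. Leaf $j$ has edge weight $\gamma_j$ and mass $\gamma_ju_j$. The row sum of $Q$ is $\gamma_{m+1}$ at the hub and zero at the leaves. Here $\gamma_1=1$, and $\gamma_{j+1}$ equals $\gamma_j/R^3$ if $j\in A$ and $\gamma_j$ otherwise. Thus $\gamma_j$ is nonincreasing and $\gamma_ju_j$ is nondecreasing.

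Let $Ru_j\le t\le R^2u_j$. The leaf block of $Q-M/t$ for this star has $m-j$ negative eigenvalues, and the Schur complement at the hub is
$$\gamma_{m+1}+\sum_{i=1}^m\frac{\gamma_iu_i}{u_i-t}.$$
Its positive terms sum to a number in $[\gamma_{j+1},2m\gamma_{j+1}]$. Its negative terms have total magnitude in $[\gamma_j/R^2,2m\gamma_j/R]$. It is therefore negative exactly when $j\in A$. Hence
$$N_S(t)=p(m-j)+\#\{A\notin S:j\in A\},$$
and $S$ covers $j$ if and only if $N_S(t)\le d_j:=p(m-j)+p_j-1$.

Let $\tau_i$ be the minimum of $\lambda_+$ and of all $Ru_j$ with $d_j<i$. Every cover attains this target. Conversely, $\lambda(S)\preceq_{a,1}\tau$ gives $N_S(R^2u_j)\le d_j$ for all $j$, so $S$ is a cover. □

## 6 CONCLUSION AND DISCUSSIONS

On a Gaussian random field, every attainable posterior spectrum can be matched up to constants within the query budget. The choice among spectral norms can matter polynomially when the budget is strict. With any fixed fraction of additional queries, it matters by $\Theta(\log k)$ in the worst case.

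Our constants are very large, and we make no claim about practical performance. It is open whether the index factor can be lowered to $1+\epsilon$. The results concern exploration alone and do not bound cumulative regret. They also do not cover the survey risk $\mathbf 1^\top C_S\mathbf 1$, which is not a function of the spectrum.

## A Energy and Pruning

Regard the row sums of $Q$ as weights of edges to a ground node where every function is zero. Then $\mathcal E(f)$ is a weighted sum of squared differences across edges. We use four standard facts.

**(E1)** If $\phi$ is $L$-Lipschitz and $\phi(0)=0$, then $\mathcal E(\phi\circ f)\le L^2\mathcal E(f)$.

**(E2)** Across any edge, a pointwise maximum or minimum of functions changes by at most the largest change among them. So its energy is at most the sum of their energies.

**(E3)** Functions with disjoint supports satisfy $\mathcal E(\sum f_i)\le2\sum\mathcal E(f_i)$, since each edge meets at most two supports. So if $p$ such functions in $H_S$ satisfy $\|f_i\|^2>2t\mathcal E(f_i)$, then $N_S(t)\ge p$.

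**(E4)** Principal submatrices of $Q$ and $Q+M/t$ have entrywise nonnegative inverses (compare Lemma 3 of Ma et al., 2015). For either matrix, the minimum-energy extension of nonnegative boundary values lies between zero and their maximum. Schur complements again have nonpositive off-diagonal entries and nonnegative row sums.

Fix a set $S$. For $s\in S$, let $\varphi_s$ minimize $\mathcal E$ among functions equal to 1 at $s$ and 0 on $S\setminus\{s\}$. Put
$$\gamma_s=\mathcal E(\varphi_s),\qquad U_s=\{\varphi_s>1/2\},\qquad\psi_s=(2\varphi_s-1)_+ .$$
By (E4), $\varphi_s\ge0$ and $\sum_s\varphi_s\le1$, so the *cells* $U_s$ are disjoint. Also $U_s\cap S=\{s\}$, $\psi_s(s)=1$ and $\mathcal E(\psi_s)\le4\gamma_s$.

Call $s$ *$t$-fast* if $\|\psi_s\|^2\le8t\gamma_s$, and *$t$-slow* otherwise. By (E3),
$$\#\{t\text{-slow nodes of }S\}\le N_\emptyset(t).\tag{5}$$

**Lemma 6.** *Let $R\subseteq S$ and $S\setminus R\subseteq S'$. Let $K\ge1$, and let $t_s>0$ for $s\in R$. Suppose every $f\in H_{S'}$ satisfies*
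$$\sum_{s\in R}f(s)^2\gamma_s\le K\mathcal E(f),\qquad\sum_{s\in R}f(s)^2\frac{\|\psi_s\|^2}{t_s}\le K\mathcal E(f).$$
*Then $N_{S'}(25Kt)\le N_S(t)+\#\{s\in R:t_s>t\}$ for all $t$.*

*Proof.* For $f\in H_{S'}$ put $g=\sum_{s\in R}f(s)\psi_s$. Then $f-g\in H_S$ depends linearly on $f$, and $\mathcal E(g)\le8K\mathcal E(f)$ by (E3).

Impose at most $N_S(t)$ linear conditions to ensure $\|f-g\|^2\le t\mathcal E(f-g)$. Impose also $f(s)=0$ whenever $t_s>t$, so that $\|g\|^2\le Kt\mathcal E(f)$. On the resulting subspace,
$$\|f\|\le\big(1+\sqrt{8K}+\sqrt K\big)\sqrt{t\mathcal E(f)}\le5\sqrt{Kt\mathcal E(f)}.\qquad\square$$

**Lemma 7.** *Let $P$ be the set of $t$-fast nodes of $S$. One can find in polynomial time $R\subseteq P$ with $|R|\ge|P|/8$ such that, for all $R'\subseteq R$ and $u>0$,*
$$N_{S\setminus R'}(400u)\le N_S(u)+|R'|\,\mathbb 1\{u<t\}.$$

*Proof.* The Schur complement of $Q$ onto $S$ has diagonal entries $\gamma_s$ and off-diagonal entries $-a_{ss'}\le0$, with $\sum_{s'\ne s}a_{ss'}\le\gamma_s$. Give each pair in $P$ the weight $a_{ss'}(1/\gamma_s+1/\gamma_{s'})$. These weights total at most $|P|$.

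Color $P$ greedily with four colors so that the monochromatic pairs weigh at most $|P|/4$. By Markov's inequality, at least half of the nodes $s$ have $\sum a_{ss'}\le\gamma_s/2$, where the sum is over the other nodes of their color. Let $R$ be the largest color class among these nodes.

For $f\in H_{S\setminus R'}$,
$$\mathcal E(f)\ge\sum_{s\in R'}\gamma_sf(s)^2-\sum_{s\ne s'\in R'}a_{ss'}f(s)f(s')\ge\frac12\sum_{s\in R'}\gamma_sf(s)^2 .$$
Apply Lemma 6 with $t_s=t$ and $K=16$. □

Taking $u=t$ and using (2) gives $N_\emptyset(400t)\le|S|-|R|+N_S(t)$. Consequently, if $|S|\le k$,
$$\#\{t\text{-fast nodes of }S\}\le8\big(z(400t)+N_S(t)\big).\tag{6}$$

**Lemma 8 (pruning at level $t$).** *Let $q=k'-N_\emptyset(t)\ge1$ and $|S|\le k'+bq$. One can find in polynomial time $S'\subseteq S$ with $|S'|\le k'$ and*
$$N_{S'}(K_b\,u)\le N_S(u)+(|S|-k')_+\,\mathbb 1\{u<t\}\quad\text{for all }u,$$
*where $K_b\ge1$ depends only on $b$.*

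*Proof.* While $|S|>k'$, apply Lemma 7 and delete $\min(|R|,|S|-k')$ nodes of $R$. By (5), each round except the last multiplies $|S|-N_\emptyset(t)$ by at most $7/8$. This quantity starts at no more than $(1+b)q$, and the process stops when it reaches $q$. So there are at most $1+\log_{8/7}(1+b)$ rounds. Compose the inequalities of Lemma 7. □

## B Anchors

Throughout this appendix, $T=300\theta$ and $W$ is the anchor set at scale $\theta$.

**Lemma 9.** *We have $|W|\le N_\emptyset(T/8)$. Moreover, every anchor $(v,t)$ and every $f\in H_W$ satisfy*
$$m_T(v)f(v)^2\le18\,t\,\mathcal E(f).$$

*Proof.* Write $m(v)=m_T(v)$. For an anchor $(v,t)$, using $\chi_v$ in (3) gives $m_t(v)\le m(v)-(T-t)\mathcal E(\chi_v)$. With (4) and $t\le T/3$, this yields
$$\mathcal E(\chi_v)\le\frac{3m(v)}{32T}.\tag{7}$$
The function $\zeta=(4\chi_v-3)_+$ is supported on $Z_v$. It has $\zeta(v)=1$ and $\mathcal E(\zeta)\le3m(v)/(2T)$. Hence
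$$\|\zeta\|^2\ge m_t(v)-t\mathcal E(\zeta)\ge\tfrac7{16}m(v)>\tfrac T4\mathcal E(\zeta).$$
The chosen basins are disjoint, so (E3) bounds $|W|$.

For the second claim we may assume $v\notin W$. Then $Z_v$ meets $Z_w$ for some $w\in W$ chosen at a time at most $t$. By monotonicity, $m_t(w)\ge\frac{15}{16}m(w)$. Put $\alpha=\chi_w(v)$ and $\beta=\chi_v(w)$. Since $\chi_v=G_Te_v/G_T(v,v)$,
$$\xi:=\frac{G_T(v,w)}{G_T(v,v)\,G_T(w,w)}=\frac{\alpha\, m(v)}T=\frac{\beta\, m(w)}T .$$

We first show that $\alpha,\beta>1/2$. The function $\chi_v+\chi_w$ is the minimum-energy extension, for $Q+M/T$, of its values $1+\alpha$ at $v$ and $1+\beta$ at $w$. It exceeds $3/2$ somewhere, so $\max(\alpha,\beta)>1/2$ by (E4).

The Schur complement of $Q+M/T$ onto $\{v,w\}$ is the inverse of a $2\times2$ block of $G_T$, so its off-diagonal entry is at most $-\xi$. The same holds for the Schur complement of $Q$. Indeed, for $J=V\setminus\{v,w\}$,
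$$Q_{JJ}^{-1}-(Q_{JJ}+M_{JJ}/T)^{-1}=Q_{JJ}^{-1}\,(M_{JJ}/T)\,(Q_{JJ}+M_{JJ}/T)^{-1}$$
is entrywise nonnegative. By (E4), every $g$ therefore satisfies $\mathcal E(g)\ge\xi\,(g(v)-g(w))^2$. Applying this to $\chi_v$ and $\chi_w$ and using (7) gives
$$\alpha(1-\beta)^2\le\tfrac3{32},\qquad\beta(1-\alpha)^2\le\tfrac3{32}.$$
So if one of $\alpha,\beta$ exceeds $1/2$, both do. In particular, $\beta^2m(w)=\alpha\beta\, m(v)\ge m(v)/4$.

Now let $f\in H_W$ with $f(v)\neq0$. By scaling and (E1), assume $f(v)=1$ and $0\le f\le1$. Split $\chi_v=g+g'$, where $g=\min(\chi_v,f)$ and $g'=(\chi_v-f)_+$. Then $g(v)=1$, $g'(w)=\beta$, and
$$\|g\|^2+\|g'\|^2\le\|\chi_v\|^2,\qquad\mathcal E(g)+\mathcal E(g')\le3\mathcal E(\chi_v)+3\mathcal E(f).$$
By (3) and $3t\le T$,
$$\tfrac{75}{64}m(v)\le m_t(v)+\beta^2m_t(w)\le m(v)+3t\mathcal E(f).$$
This gives $m(v)\le\frac{192}{11}t\mathcal E(f)\le18t\mathcal E(f)$. □

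**Lemma 10.** *Let $O$ be a design with $|O|\le k$ and $N_O\le\nu$. Then $|W|\le k+\nu(\theta)$, and there is $X\subseteq O$ with*
$$|X|\le8z(\Lambda\theta)+9\nu(\theta),\qquad N_{W\cup X}(10^5t)\le2\nu(t)\ \text{ for all }t.$$

*Proof.* The bound on $|W|$ follows from Lemma 9 and (2).

Take cells with respect to $O$. For $o\in O$, let $\theta_o$ be the smallest jump of $\nu$ such that
$$\|g\|^2\le2\theta_o\,\mathcal E(g)\quad\text{for all } g \text{ supported in }U_o\setminus\{o\}.\tag{8}$$
Such functions lie in $H_O$, so the largest jump qualifies. By (E3),
$$\#\{o:\theta_o>t\}\le\nu(t)\tag{9}$$
at every jump $t$, and hence for all $t$.

Let $R$ consist of the $100T$-slow nodes $o$ with $\theta_o\le\theta$, and let $X=O\setminus R$. Since $400\cdot100T=\Lambda\theta$, the bound on $|X|$ follows from (6) and (9).

Fix $o\in R$, and put $t_o=100\theta_o\le T/3$ and $\mu_o=\|\psi_o\|^2$. We claim that $(o,t_o)$ is an anchor. Slowness gives $\mathcal E(\psi_o)\le4\gamma_o\le\mu_o/(200T)$, so $m_T(o)\le1.005\mu_o$. Let $g\geq 0$ be the minimizer for $m_{t_o}(o)$. The function $(\psi_o-g)_+$ is supported in $U_o\setminus\{o\}$. By (8) and the Cauchy–Schwarz inequality,
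$$\sqrt{\mu_o}\le\|g\|+\sqrt{2\theta_o\mathcal E(g)}+\sqrt{2\theta_o\mathcal E(\psi_o)}\le\sqrt{1.02\,m_{t_o}(o)}+0.006\sqrt{\mu_o}.$$
Thus $m_{t_o}(o)\ge0.96\mu_o\ge\frac{15}{16}m_T(o)$, which proves the claim.

Let $f\in H_W$ with $f(o)\ne0$. Let $\mathcal E_o(f)$ be the energy of $f$ on the edges that meet $U_o$. The function $\min\{\psi_o,(f/f(o))_+\}$ lies in $H_W$, equals 1 at $o$, and vanishes outside $U_o$. Lemma 9, (E2) and $m_T(o)\ge0.96\mu_o$ give
$$\mu_o\le19t_o\Big(\mathcal E(\psi_o)+\frac{\mathcal E_o(f)}{f(o)^2}\Big)\le\frac{\mu_o}{20}+\frac{19t_o\,\mathcal E_o(f)}{f(o)^2}.$$
So $f(o)^2\mu_o/t_o\le20\mathcal E_o(f)$. Each edge meets at most two cells, and therefore
$$\sum_{o\in R}f(o)^2\mu_o/t_o\le40\,\mathcal E(f)\quad\text{for all }f\in H_W.$$
Also $\gamma_o\le\mu_o/t_o$. Lemma 6 with $K=40$, together with (9), gives $N_{W\cup X}(1000t)\le\nu(t)+\nu(t/100)$. Replace $t$ by $100t$. □

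## C Completion

**Lemma 11.** *Let $X\subseteq V$, $t>0$ and $D=\sum_{v\in X}w_t(v)e_ve_v^\top$. On a subspace of $\mathbb R^V$ of codimension at most $N_X(t)$,*
$$\|f\|^2\le9t\,f^\top(Q+D)f.$$

*Proof.* Write $\mathcal K(f)=\mathcal E(f)+\|f\|^2/t$ and $a=f^\top(Q+D)f$. Let $g_v\ge0$ be the minimizer for $m_t(v)$. Put $g=\max_{v\in X}|f(v)|g_v$, or $g=0$ if $X$ is empty. Then $g\ge|f|$ on $X$, and $\mathcal K(g)\le f^\top Df$ by (E2).

The function $\tilde f=\max(-g,\min(f,g))$ agrees with $f$ on $X$ and satisfies $|\tilde f|\le g$. By the edgewise form of (E2), $\mathcal K(\tilde f)\le\mathcal E(f)+\mathcal K(g)\le a$.

Let $p$ minimize $\mathcal K$ among functions that agree with $f$ on $X$. Then $p$ is linear in $f$, $\mathcal K(p)\le a$, and $f-p\in H_X$. At most $N_X(t)$ linear conditions ensure $\|f-p\|^2\le t\mathcal E(f-p)\le4ta$. Since $\|p\|^2\le ta$, the claim follows. □

For a scale $s>0$ and $x\in\mathbb R_{\ge0}^F$, put $D_x=\sum_vx_vw_s(v)e_ve_v^\top$.

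**Lemma 12.** *Let $\rho\ge N_\emptyset(s)+2\sum_vx_v$ be a positive integer. One can find in polynomial time $Y\subseteq F$ with $|Y|\le4\rho$ and $f^\top D_xf\le\mathcal E(f)$ for all $f\in H_Y$.*

*Proof.* Write $D=D_x$. Take a basis $(f_i)$ that is orthonormal for $Q+D$ and orthogonal for $M$. Then $\operatorname{tr}D(Q+D)^{-1}=\sum_if_i^\top Df_i$. At most $N_\emptyset(s)$ terms have $\|f_i\|^2>s$, and each term is at most 1. The other terms sum to at most
$$2\sum_i\frac{f_i^\top Df_i}{1+\|f_i\|^2/s}=2\operatorname{tr}D(Q+D+M/s)^{-1}\le2\operatorname{tr}DG_s=2\sum_vx_v .$$
Hence $\operatorname{tr}D(Q+D)^{-1}\le\rho$.

We maintain a set $Y$ and a number $\ell$ such that $Q-\ell D$ is positive definite on $H_Y$. Let $C$ be its inverse there, padded with zeros, and put $P=D^{1/2}CD^{1/2}$. We also maintain $\operatorname{tr}P\le\rho$. Both conditions hold for $Y=\emptyset$ and $\ell=-1$.

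If $P=0$, then $Y$ contains the support of $D$ and we are done. Otherwise, among the nodes with $P_{vv}>0$, add to $Y$ one that maximizes
$$\frac{(P^2)_{vv}}{P_{vv}}=\frac{(CDC)_{vv}}{C_{vv}}.$$
The maximum is at least $\operatorname{tr}P^2/\operatorname{tr}P$. The matrix $P$ becomes $P'=P-Pe_ve_v^\top P/P_{vv}$, so $0\preceq P'\preceq P$ and $\operatorname{tr}P'\le\operatorname{tr}P-\operatorname{tr}P^2/\rho$.

Next increase $\ell$ by $1/(2\rho)$. Each eigenvalue $p$ of $P'$ is at most $\rho$. So positive definiteness is kept, and $p$ becomes
$$\frac{p}{1-p/(2\rho)}\le p+\frac{p^2}\rho .$$
Since $\operatorname{tr}P'^2\le\operatorname{tr}P^2$, the trace stays at most $\rho$. After $4\rho$ steps, $\ell=1$. □

**Lemma 13 (completion).** *Let $r\ge1$ be an integer and $\nu$ a profile. Suppose some design $X$ with $|X|\le r$ has $N_X\le\nu$. One can find in polynomial time a design $Y$ with $|Y|\le16r$ and $N_Y(40t)\le2\nu(t)$ for all $t$.*

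*Proof.* Let $s$ be the least $t$ with $\nu(t)\le r$. By (2), $N_\emptyset(s)\le2r$. For $t<s$, every $Y$ satisfies $N_Y(t)\le r+\nu(t)\le2\nu(t)$. It remains to treat the jumps $t\ge s$.

For each such jump, define the convex function
$$\delta_t(x)=\operatorname{tr}\big(I-10A_t(x)\big)_+,\qquad A_t(x)=G_t^{1/2}(Q+D_x)G_t^{1/2},$$
where $\operatorname{tr}(\cdot)_+$ is the sum of the positive eigenvalues. Since $w_s\ge w_t$, Lemma 11 shows that $A_t(\mathbf 1_X)$ has at most $\nu(t)$ eigenvalues below $1/10$. So $\delta_t(\mathbf 1_X)\le\nu(t)$.

Minimize $\max_t(\delta_t(x)-\nu(t))$ over $\{x\in[0,1]^F:\sum x_v\le r\}$ to additive accuracy $1/4$. The ellipsoid method does this in polynomial time (Grötschel et al., 1988). We obtain $x$ with $\delta_t(x)\le\nu(t)+1/4$ at all these jumps. Apply Lemma 12 with $\rho=4r$.

If $f\in H_Y$ and $\|f\|^2>40t\mathcal E(f)$, then
$$f^\top(Q+D_x)f\le2\mathcal E(f)<\tfrac1{20}f^\top G_t^{-1}f .$$
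So $A_t(x)$ has at least $N_Y(40t)$ eigenvalues below $1/20$, and each contributes at least $1/2$ to $\delta_t(x)$. Thus $N_Y(40t)\le2\nu(t)+1/2$, and integrality finishes the proof. □

## D Proofs of the Main Results

**Proof of Theorem 1.** We prove that for any profile $\nu$, if some design $O$ with $|O|\le k$ has $N_O\le\nu$, then the output satisfies
$$|S|\le k,\qquad N_S(ct)\le c\,\nu(t)\quad\text{for all }t.\tag{10}$$
The theorem follows, because $\nu(\tau_j)\le j-1$ gives $\lambda_{c(j-1)+1}(S)\le c\tau_j$.

The function $z$ is nondecreasing, and $z(t)\ge0$ wherever $\nu(t)=0$, by (2). So $\theta^*$ exists, and it lies between the smallest jump of $\nu$ and $\Lambda$ times the largest. By its definition,
$$\nu(\theta^*)\le z(\Lambda\theta^*),\qquad z(\theta^*/\Lambda)\le\nu(\theta^*/\Lambda^2).$$
In both cases of line 3 we therefore have $\max\{\nu(\theta),z(\Lambda\theta)\}=r$.

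Lemma 10 gives $|W|\le k+r$ and a design $X$ with $|X|\le17r$ and $N_{W\cup X}(10^5t)\le2\nu(t)$. If $r=0$, this proves (10). Otherwise, Lemma 13 in the network grounded at $W$ gives
$$|W\cup Y|\le k+273r,\qquad N_{W\cup Y}(4\cdot10^6\,t)\le4\nu(t).$$

Since $z(\Lambda\theta^*)\ge r$, Lemma 8 applies with $k'=k$ and $b=273$. If $u<\Lambda\theta^*$, then $\nu(u/\Lambda^3)\ge\nu(\theta^*/\Lambda^2)\ge r$. Hence, for all $u$,
$$N_S(K_{273}\,u)\le N_{W\cup Y}(u)+273r\,\mathbb 1\{u<\Lambda\theta^*\}\le277\,\nu(u/\Lambda^3).$$
This proves (10). Apart from the convex program, every step is rational linear algebra on numbers of polynomial length. □

Below we also run Algorithm 1 on targets that may be unattainable. We stop such runs at the polynomial time bound and discard any output with more than $k$ nodes.

**Proof of Corollary 2.** Let $\eta$ be the largest power of two below $\lambda_-/(cn)$. Use the grid of powers of two from $\eta$ up to the first one that is at least $\lambda_+$.

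(b) Run Algorithm 1 on every nonincreasing grid-valued target that is constant on each block $2^j\le i<2^{j+1}$. With $p$ blocks and $g$ grid values, there are at most $2^{p+g}=O(n^2\kappa)$ such targets.

Given $O$, let $\tau$ on block $j$ be the least grid value that is at least $\lambda_{2^j}(O)$. Then
$$\lambda_i(O)\le\tau_i\le\max\{2\lambda_{\lceil i/2\rceil}(O),\eta\}.$$
An eigenvalue that is at most $c\eta<\lambda_-$ must be zero. So the output for this target satisfies $\lambda(S)\preceq_{2c,2c}\lambda(O)$. Applying the doubling property $\lceil\log_22c\rceil$ times gives the last claim.

(a) Keep only the targets with $\tau_n\ge\tau_1/n'$, where $n'=2^{\lceil\log_2n\rceil}$. There are $O(n^2\log(2n\kappa))$ of them. For an optimal $O$, replace each $\tau_i$ above by $\max(\tau_i,\tau_1/n')$.

If $\lambda(O)=0$, the target is constantly $\eta$ and the output has zero spectrum. Otherwise $\tau_i\le2\lambda_{\lceil i/2\rceil}(O)+2\lambda_1(O)/n$, so $h(\tau)\le6h(\lambda(O))$. By (1), some output is within a factor $6c^2$ of the optimum. Return the output with the least oracle value. □

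**Proof of Theorem 3.** Let $\nu^*(t)=\min_{|O|\le k}N_O(t)$ and $m=\lceil\log_22k\rceil$. Put $d_j=2^j-1$ for $0\le j<m$. Fix a small $\eta\in(0,\lambda_-)$, to be chosen at the end.

*One design per scale.* For each $j$, try $\tau=\eta,2\eta,4\eta,\dots$ in turn. Run Algorithm 1 on the profile that equals $\infty$ below $\tau$, $d_j$ on $[\tau,4\lambda_+)$, and 0 afterwards. Stop at the first $\tau$ whose output $O_j$ satisfies $N_{O_j}(c\tau)\le cd_j$, and put $t_j=c\tau$. By (10), this happens at some $\tau\le2\lambda_+$. Moreover, $t_j\le2ct$ whenever $t\ge\eta$ and $\nu^*(t)\le d_j$.

*Averaging.* Let $s=\min_jt_j$ and $x=(B/m)\sum_j\mathbf 1_{O_j}$. Since $d_j<2k$, (2) gives $N_\emptyset(s)\le(1+2c)k$. Lemma 12 then gives a design $Y$ of size $O(Bk)$.

Apply Lemma 11 to $O_j$ at scale $t_j$, and use $w_s\ge w_{t_j}$ and $B\le m$. On a subspace of $H_Y$ of codimension at most $cd_j$,
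$$\|f\|^2\le9t_j\frac mB\,f^\top(Q+D_x)f\le18t_j\frac mB\,\mathcal E(f).$$
If $\nu^*(t)<k$, choose $j$ with $\nu^*(t)\le d_j\le2\nu^*(t)$. If $\nu^*(t)\ge k$, then $N_Y(t)\le k+\nu^*(t)\le2\nu^*(t)$ by (2). In both cases,
$$N_Y(36c\,mt/B)\le2c\,\nu^*(t)\qquad\text{for }t\ge\eta.\tag{11}$$

*Pruning.* Take $B=1$ and $q=\lceil\epsilon k\rceil$. Let $t^\circ$ be the least of $\eta,2\eta,4\eta,\dots$ with $N_\emptyset(t^\circ)\le k+\lfloor q/2\rfloor$. Apply Lemma 8 to $Y$ at level $t^\circ$, with $k'=k+q$ and $b=O(1/\epsilon)$, to obtain $S$.

Let $t\ge\eta$ and $u=36cmt$. If $u<t^\circ$, then $t<t^\circ/2$, and the minimality of $t^\circ$ gives $\nu^*(t)\ge N_\emptyset(t)-k>q/2$. So the additive term in Lemma 8 is $O(\nu^*(t)/\epsilon)$. With (11), for some integer $c'_\epsilon$ that does not depend on $\eta$,
$$N_S(c'_\epsilon\,mt)\le c'_\epsilon\,\nu^*(t)\qquad\text{for }t\ge\eta.\tag{12}$$

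Choose $\eta$ so that $\max(36c,c'_\epsilon)\,m\eta<\lambda_-$. Both sides of (11) and of (12) are then constant on $(0,\eta]$, so these inequalities hold for all $t>0$. Finally, $\nu^*(t)\le i-1$ whenever $|O|\le k$ and $t>\lambda_i(O)$. Letting $t$ decrease to $\lambda_i(O)$ in (12) and (11) proves the two statements. □
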